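\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\trans}{^{\rm T}}
\newcommand{\E}{{\rm E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cid}{\stackrel{d}{\longrightarrow}}
\newcommand{\refitem}{\par\smallskip\noindent\hangindent=1.5em\hangafter=1 }

\title{Testing the Order of a Latent Gaussian Mixture Model:\\
A Short Proof of the Null Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When kidney transplant centers are compared through patient survival, it
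matters whether the center effects form one population or several. Pan, Li,
He, Li and Li (2017) model these effects as a latent Gaussian mixture and test
its order with a locally restricted likelihood ratio statistic. They derive
its null limit, a maximum of correlated $\chi^2(2)$ variables, from a ninth
order Taylor expansion. We give a short, self-contained proof in which the
likelihood is never differentiated with respect to a mixture parameter. The
density of the data is linear in the Hermite coefficients of the latent
density. For a component split in two, the first four coefficients can take
any small values, and all later ones are of smaller order. One argument covers
every order of the mixture, uniformly over split proportions bounded away from
zero. We state explicitly a smoothness condition on the regression parameters
that the original proof leaves unstated; in the logistic model it follows from
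finite second moments of the covariates. We also correct a convergence rate
and a remark about vanishing split proportions.
\end{abstract}

\section{Introduction}

The question studied here comes from the evaluation of kidney transplant
centers in the United States. Pan et al.\ (2017) describe five year survival
by a generalized linear mixed model (GLMM) whose center effect follows a
finite Gaussian mixture. An extra component suggests a group of unusually good
or poor centers. To test $C$ components against $C+1$, they split each
component in turn, in a prescribed proportion, and record the largest
likelihood ratio. Their main theorem is the null limit of this statistic,
given in their Proposition 3 for $C=1$ and their Proposition 5 for $C\ge2$.
(Throughout, we refer to the arXiv version of March 2017.)

The theorem is delicate because the Fisher information is singular at the
null. For directly observed normal mixtures, chi-square limits were obtained
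by Chen and Li (2009) and Chen, Li and Fu (2012). Kasahara and Shimotsu (2015)
introduced a reparameterization under which many derivatives of the log
likelihood vanish. Pan et al.\ adopt it, list the orders of those derivatives,
and appeal to the calculations of Kasahara and Shimotsu for a ninth order
expansion. The multivariate treatment of Kasahara and Shimotsu (2019) also
rests on this reparameterization and a higher order expansion, and it assumes
ten moments for the covariates.

We use instead the fact that the density of the data is linear in the latent
density. The likelihood ratio is therefore an exact series in the Hermite
coefficients of the latent density, and the terms are conditional expectations
of Hermite polynomials. These have mean zero and bounded variance whatever the
response distribution is. If a split has size $\rho$, the coefficient of order
$k$ is $O(\rho^k)$. The first four cannot all vanish, so by homogeneity one of
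them is at least a constant times $\rho^4$. The rest of the series is then
negligible, and what remains is a regular parametric problem. No high order
derivatives and no empirical process theory are needed.

Several ingredients have a history. The closest idea is in Chen and Li (2009,
Section 3.2), who explain the two degrees of freedom by noting that the third
and fourth moments characterize the null and fill a neighborhood of their null
values. That four coefficients cannot cancel is a result of Ho and Nguyen
(2016), extended to any number of components by Zhang and Zhang (2026), who
use the same generating function as we do. Our $\rho$ is essentially the heat
distance of Nguyen et al.\ (2026). The substitution in the proof of Lemma
\ref{lem:coef} is that of Kasahara and Shimotsu (2015). Expanding the log
likelihood in the density ratio is standard (Liu and Shao, 2003), as is
conditioning scores on the observed data (Le Cam and Yang, 1988). Hermite
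series are widely used for location mixtures (Wu and Yang, 2020; Zhang and
Volgushev, 2026), and in that setting Pham, Le and Ho (2026, Appendix E) bound
a weighted sum of empirical Hermite averages by its expectation, as we do. Our
contribution is to combine these ideas into a complete proof for a latent
location-scale mixture with unknown regression parameters.

Section \ref{sec:model} sets up the model, and Section \ref{sec:est} defines
the estimators and states their consistency. Section \ref{sec:test} contains
the main result, Proposition \ref{prop:main}, and Section \ref{sec:summary}
concludes. The conditions and all proofs are in the supplementary material
that follows the references.

\section{Model and Assumptions}\label{sec:model}

The data $Z_i=(X_i,Y_i)$ from centers $i=1,\ldots,n$ are independent copies of
$Z=(X,Y)$. The number of patients per center may be fixed, or random and
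recorded in $X$. The center effect $\gamma$ is unobserved and independent of
$X$. Given $X$ and $\gamma$, the response vector has density
$\zeta(Z,\gamma;\theta_y)$. In the GLMM this is a product over patients of
canonical exponential family densities with linear predictors
$X_k\trans\beta+\gamma$, and $\theta_y$ collects $\beta$ and any dispersion
parameter. The density $g$ of $\gamma$ is a finite Gaussian mixture. Writing
$\theta$ for $\theta_y$ together with the weights, means and variances of $g$,
put
\begin{equation}\label{eq:marg}
 f_\theta(Z)=\int\zeta(Z,\gamma;\theta_y)g(\gamma)\,d\gamma,\qquad
 \ell_\theta=\log f_\theta,\qquad l_n(\theta)=\sum_{i=1}^n\ell_\theta(Z_i).
\end{equation}

We work throughout under the null hypothesis that there are $C\ge1$
components. The true parameter $\theta_0$ has regression part $\theta_{y,0}$,
weights $\pi_{j,0}>0$, variances $\sigma_{j,0}^2>0$ and means
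$\mu_{1,0}<\cdots<\mu_{C,0}$. We write $f_0=f_{\theta_0}$, and $\E$ for
expectation under $\theta_0$. The latent indicator $L_j$ equals one when
$\gamma$ is drawn from component $j$.

Assumptions \ref{a:wald}--\ref{a:info} in Section \ref{sec:assump} are the
conditions of Pan et al., made precise as explained there. Assumption
\ref{a:smooth} is the classical second order Cram\'er condition, imposed on
$\theta_y$ only. It is not on their list, but Section \ref{sec:examples} shows
that their expansion is false without some condition of this kind.

\section{Estimation Procedure}\label{sec:est}

Fix disjoint intervals $D_1,\ldots,D_C$ with $\mu_{j,0}$ interior to $D_j$;
take $D_1=\mathbb R$ if $C=1$. For $1\le c\le C$ and $\tau\in(0,1/2]$, the
full model $\CN(c,\tau)$ has $C+1$ components. One mean lies in each $D_j$
with $j\ne c$. Two \emph{daughter} components have means in $D_c$ and weights
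in the ratio $\tau:(1-\tau)$. To treat the reduced model at the same time, let
$\CN(0,\tau)$ denote the $C$-component model with ordered means, which does
not depend on $\tau$.

The estimator $\wh\theta(c,\tau)$ is a maximizer over $\CN(c,\tau)$ of
$l_{pen}(\theta)=l_n(\theta)+\sum p_n(\sigma^2)$, the sum running over all
fitted components. Attaining the supremum to within $o_p(1)$ is enough. Pan et
al.\ use the penalty of Chen and Li (2009),
\begin{equation}\label{eq:pen}
 p_n(\sigma^2)=-a_n\{\wh\sigma^2_{pilot}/\sigma^2
 +\log(\sigma^2/\wh\sigma^2_{pilot})-1\},\qquad 0<a_n=o_p(n^{1/4}).
\end{equation}
The proportion $\tau$ ranges over a nonempty set $\CT\subset(0,1/2]$ with
$\inf\CT>0$, for example any finite set. All $o_p$ and $O_p$ statements are
uniform in $\tau\in\CT$.

The components of $\theta\in\CN(c,\tau)$ fall into $C$ groups, one for each
true component. Group $j$ has total weight $\delta_j$ and $r_j$ members, where
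$r_j=2$ if $j=c$ and $r_j=1$ otherwise. Its $l$th member has relative weight
$\omega_{jl}\in\{1,\tau,1-\tau\}$, and we write the mean and variance of that
member as $\mu_{j,0}+\sigma_{j,0}m_{jl}$ and $\sigma_{j,0}^2(1+v_{jl})$. Put
\[
 \rho_j=\max_{l}\max\{|m_{jl}|,|v_{jl}|^{1/2}\},\qquad
 d(\theta)=\max_{j}\max\{|\theta_y-\theta_{y,0}|,\ |\delta_j-\pi_{j,0}|,\ \rho_j\}.
\]
Exactly one point $\theta^*$ of $\CN(c,\tau)$ has $d(\theta^*)=0$, and it
satisfies $f_{\theta^*}=f_0$.

\begin{proposition}\label{prop:cons}
Under Assumptions \ref{a:wald}--\ref{a:pen},
$d\{\wh\theta(c,\tau)\}=o_p(1)$ for $c=0,\ldots,C$.
\end{proposition}

\section{Deciding the Number of Mixture Components}\label{sec:test}

\subsection{Asymptotic Behavior of the Estimators}

Define numbers $a_{jk}$ by the generating function
\begin{equation}\label{eq:gen}
 \sum_{l=1}^{r_j}\omega_{jl}\exp(m_{jl}t+v_{jl}t^2/2)
 =\sum_{k\ge0}a_{jk}\frac{t^k}{k!}.
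\end{equation}
Let $H^k$ be the $k$th Hermite polynomial, normalized so that
$\int H^kH^{k'}\phi=k!\,I(k=k')$ for the standard normal density $\phi$, with
leading coefficient one. Introduce coefficients and latent scores
\begin{equation}\label{eq:uh}
\begin{aligned}
 u_{j0}&=\delta_j-\pi_{j,0},&\quad
 h_{j0}&=\frac{L_j}{\pi_{j,0}}-\frac{L_C}{\pi_{C,0}}&\quad&(j<C),\\
 u_{jk}&=\frac{\delta_ja_{jk}}{\sqrt{k!}},&
 h_{jk}&=\frac{L_j}{\pi_{j,0}\sqrt{k!}}\,
 H^k\Big(\frac{\gamma-\mu_{j,0}}{\sigma_{j,0}}\Big)&&(j\le C,\ k\ge1).
\end{aligned}
\end{equation}
A dot denotes differentiation in $\theta_y$. With $U=\dot\zeta/\zeta$
evaluated at $\theta_{y,0}$, the observed scores are
\[
 s_y=\E(U\mid Z),\qquad s_{jk}=\E(h_{jk}\mid Z).
\]
Let $u_\gamma$ and $s_\gamma$ be the vectors of those $u_{jk}$ and $s_{jk}$
with $k\le2r_j$. Put $u_y=\theta_y-\theta_{y,0}$ and
\[
 u=u(\theta)=\binom{u_y}{u_\gamma},\qquad s=\binom{s_y}{s_\gamma},\qquad
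 S_n=n^{-1/2}\sum_{i=1}^ns(Z_i),\qquad \CI=\E(ss\trans).
\]
These depend on $c$, but $s$ does not depend on $\tau$. For $c=0$ we write
$s_\eta$, $S_{\eta,n}$ and $\CI_\eta$. For $c\ge1$, the vector $s$ consists of
$s_\eta$ and $s_\lambda^{(c)}=(s_{c3},s_{c4})\trans$. Each entry of $s$ is a
nonzero constant times the corresponding score of Pan et al., so the quadratic
forms below are the same as theirs.

\begin{proposition}\label{prop:est}
Under Assumptions \ref{a:wald}--\ref{a:smooth}, for $c=0,\ldots,C$, the
estimator $\wh\theta=\wh\theta(c,\tau)$ satisfies
\[
 \sqrt n\,u(\wh\theta)=\CI^{-1}S_n+o_p(1),\qquad
 2\{l_n(\wh\theta)-l_n(\theta_0)\}=S_n\trans\CI^{-1}S_n+o_p(1).
\]
The estimation errors are $O_p(n^{-1/8})$ for the daughter means and
$O_p(n^{-1/4})$ for the daughter variances. They are $O_p(n^{-1/2})$ for
$\theta_y$, the group weights, and all other means and variances.
\end{proposition}

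\noindent{\bf Remark:} Propositions 2 and 4 of Pan et al.\ give the rate
$n^{-1/4}$ for the daughter means. This cannot hold. By (\ref{eq:gen}),
\[
 a_{c4}=\sum_l\omega_{cl}\{3(m_{cl}^2+v_{cl})^2-2m_{cl}^4\}
 \ge-2\max_l m_{cl}^4 .
\]
At $\wh\theta$, the variable $\sqrt n\,a_{c4}$ has a nondegenerate centered
normal limit, so $\max_l|m_{cl}|$ is not $o_p(n^{-1/8})$. The exponent $1/8$
is familiar from observed mixtures (Chen and Li, 2009).

\subsection{Test Statistic and Asymptotics}

The statistic for testing $C$ against $C+1$ components is
\[
 \wt T_C=\sup_{\tau\in\CT}\max_{1\le c\le C}T_C(c,\tau),\qquad
 T_C(c,\tau)=2[l_n\{\wh\theta(c,\tau)\}-l_n\{\wh\theta(0,\tau)\}].
\]
Let $s^{(c)}_{\lambda|\eta}=s_\lambda^{(c)}-\E(s_\lambda^{(c)}s_\eta\trans)
\CI_\eta^{-1}s_\eta$, let $\CI^{(c)}_{\lambda|\eta}$ be its covariance matrix,
and put $S^{(c)}_{\lambda|\eta,n}=n^{-1/2}\sum_is^{(c)}_{\lambda|\eta}(Z_i)$.

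\begin{proposition}\label{prop:main}
Under Assumptions \ref{a:wald}--\ref{a:smooth}, for every $C\ge1$ and
$1\le c\le C$,
\begin{equation}\label{eq:main}
 T_C(c,\tau)=(S^{(c)}_{\lambda|\eta,n})\trans(\CI^{(c)}_{\lambda|\eta})^{-1}
 S^{(c)}_{\lambda|\eta,n}+o_p(1).
\end{equation}
Consequently
\[
 \wt T_C\cid\max_{1\le c\le C}\,
 (G^{(c)})\trans(\CI^{(c)}_{\lambda|\eta})^{-1}G^{(c)},
\]
where $(G^{(1)},\ldots,G^{(C)})$ is centered Gaussian with the same covariance
as $(s^{(1)}_{\lambda|\eta},\ldots,s^{(C)}_{\lambda|\eta})$. Each term of the
maximum is $\chi^2(2)$. In particular, the homogeneity statistic satisfies
$\wt T_1\cid\chi^2(2)$.
\end{proposition}

\noindent{\bf Remark:} Pan et al.\ take $\CT$ finite for $C\ge2$. For $C=1$
they allow any subset of $(0,1/2]$, including the whole interval. The
restriction $\inf\CT>0$ cannot simply be dropped: Section \ref{sec:examples}
gives a model with $\CT=(0,1/2]$ in which $\wt T_1\to\infty$.

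\section{Summary}\label{sec:summary}

In the coordinates $u$, a latent Gaussian mixture with one split component
behaves like a regular parametric model with two extra parameters. The
singularity of the problem is confined to Lemma \ref{lem:coef}, a statement
about polynomials that involves neither the data nor the response
distribution. The passage from the latent variable to the data is a
conditional expectation. Like Pan et al., we assume identifiability and
nonsingular information, and these must still be checked for a given design.

\section*{References}
{\small
\refitem Chen, J. and Li, P. (2009). Hypothesis test for normal mixture
models: the EM approach. {\it Ann. Statist.} {\bf 37}, 2523--2542.
\refitem Chen, J., Li, P. and Fu, Y. (2012). Inference on the order of a
normal mixture. {\it J. Amer. Statist. Assoc.} {\bf 107}, 1096--1105.
\refitem Hartigan, J. A. (1985). A failure of likelihood asymptotics for
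normal mixtures. In {\it Proceedings of the Berkeley Conference in Honor of
Jerzy Neyman and Jack Kiefer} {\bf 2}, 807--810.
\refitem Ho, N. and Nguyen, X. (2016). Convergence rates of parameter
estimation for some weakly identifiable finite mixtures. {\it Ann. Statist.}
{\bf 44}, 2726--2755.
\refitem Kasahara, H. and Shimotsu, K. (2015). Testing the number of
components in normal mixture regression models. {\it J. Amer. Statist. Assoc.}
{\bf 110}, 1632--1645.
\refitem Kasahara, H. and Shimotsu, K. (2019). Testing the order of
multivariate normal mixture models. arXiv:1902.02920.
\refitem Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum
likelihood estimator in the presence of infinitely many incidental parameters.
{\it Ann. Math. Statist.} {\bf 27}, 887--906.
\refitem Le Cam, L. and Yang, G. L. (1988). On the preservation of local
asymptotic normality under information loss. {\it Ann. Statist.} {\bf 16},
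483--520.
\refitem Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests
under loss of identifiability. {\it Ann. Statist.} {\bf 31}, 807--832.
\refitem Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026).
Separation-dependent minimax rates for finite location-scale Gaussian
mixtures. arXiv:2612.46005.
\refitem Pan, L., Li, Y., He, K., Li, Y. and Li, Y. (2017). Latent Gaussian
mixture models for nationwide kidney transplant center evaluation.
arXiv:1703.03753.
\refitem Pham, T. M., Le, D. and Ho, N. (2026). Weak limits and phase
transitions in variational inference for mixture models. arXiv:2612.16309.
\refitem Wald, A. (1949). Note on the consistency of the maximum likelihood
estimate. {\it Ann. Math. Statist.} {\bf 20}, 595--601.
\refitem Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures
via denoised method of moments. {\it Ann. Statist.} {\bf 48}, 1981--2007.
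\refitem Zhang, Yan and Volgushev, S. (2026). Adaptivity of the NPMLE to
finitely discrete mixing distributions in Gaussian/Poisson mixtures.
arXiv:2604.12087.
\refitem Zhang, Yuyang and Zhang, Q. (2026). Solving the Ho--Nguyen conjecture
for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.
\par}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\noindent We write $\Pn$ for the average over $Z_1,\ldots,Z_n$, and $K$ for
constants that do not depend on $n$, $k$ or $\tau$. To obtain uniformity, we
let $\tau$ be an arbitrary data-dependent sequence in $\CT$. Probabilities are
outer probabilities where necessary.

\section{Assumptions and Consistency of the Estimator}

\subsection{Assumptions}\label{sec:assump}

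The following are required for each $c=0,\ldots,C$.

\begin{assumption}[Kiefer--Wolfowitz conditions]\label{a:wald}
The set $\bigcup_{\tau\in\CT}\CN(c,\tau)$ has a metrizable compactification
$\bar\Theta$ to which $\theta\mapsto f_\theta(z)$ extends continuously. Every
point of $\bar\Theta$ has a neighborhood $B$ with
$\E[\log(\sup_{\theta\in B}f_\theta/f_0)]^+<\infty$.
\end{assumption}

\begin{assumption}[Identifiability]\label{a:id}
If $\theta\in\bar\Theta$ and $f_\theta(Z)=f_0(Z)$ almost surely, then
$d(\theta')\to0$ as $\theta'\to\theta$. That is, only the obvious parameter
values represent the null.
\end{assumption}

\begin{assumption}[Penalty]\label{a:pen}
We have $\sup_{\sigma^2}[p_n(\sigma^2)]^+=o_p(n)$ and
$p_n(\sigma_{j,0}^2)=o_p(n)$. Also $\sup|p_n'|=o_p(n^{1/4})$ on a neighborhood
of each $\sigma_{j,0}^2$.
\end{assumption}

\begin{assumption}[Information]\label{a:info}
The matrix $\CI$ is finite and positive definite.
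\end{assumption}

\begin{assumption}[Smoothness in $\theta_y$]\label{a:smooth}
The value $\theta_{y,0}$ is an interior point. Near it, $\zeta$ is positive
and twice continuously differentiable in $\theta_y$, and both derivatives may
be taken under the integral sign in (\ref{eq:marg}) and in $\int\zeta\,dy=1$.
At $\theta_{y,0}$, $\E(|\dot\zeta/\zeta|^2+|\ddot\zeta/\zeta|)<\infty$. For
some $\epsilon>0$, the derivatives $\dot\ell_\theta$ and $\ddot\ell_\theta$
are continuous on the closure of $\{d(\theta)\le\epsilon\}$, and
\[
 \E\sup_{d(\theta)\le\epsilon}(|\dot\ell_\theta|^2+|\ddot\ell_\theta|)<\infty.
\]
\end{assumption}

\noindent{\bf Remarks:}

\noindent{\bf 1.} Assumption \ref{a:wald} corresponds to Assumptions 1--3 and
5 of Pan et al., with the closure of the parameter space understood as the
completion under the arctangent metric, as in Kiefer and Wolfowitz (1956). We
allow any other compactification as well. Assumption \ref{a:id} is their
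Assumption 4 together with the unique parameterization of the null asserted in
their Section 4. Assumption \ref{a:pen} is their 6(a) and 6(c). We read 6(c)
locally uniformly, as their bound on the penalty requires and as holds for
(\ref{eq:pen}); their 6(b) is not needed. Assumption \ref{a:info} is their
Assumptions 7 and 8.

\noindent{\bf 2.} Assumption \ref{a:smooth} takes the place of the unstated
bounds on derivatives up to order nine behind their expansion. For the
logistic model of their application, put $A=\sum_k|X_k|$. Then $\zeta\le1$,
$|\dot\zeta|\le A\zeta$ and $|\ddot\zeta|\le2A^2\zeta$, so that
$|\dot\ell_\theta|\le A$ and $|\ddot\ell_\theta|\le3A^2$. Hence Assumption
\ref{a:smooth} holds whenever $\E A^2<\infty$.

\subsection{Proof of Proposition \ref{prop:cons}}

This is the argument of Wald (1949). Fix $\epsilon>0$ and let $F$ be the
closure in $\bar\Theta$ of $\{d(\theta)\ge\epsilon\}$. For $\theta\in F$,
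Fatou's lemma gives $\E(f_\theta/f_0)\le1$, so
$\E\log(f_\theta/f_0)<0$ by Assumption \ref{a:id}. By monotone convergence,
$\theta$ has a neighborhood $B$ with $\E\log(\sup_Bf_{\theta'}/f_0)<0$.
Finitely many such neighborhoods cover $F$, so the law of large numbers yields
$\kappa>0$ such that $\sup_Fl_n\le l_n(\theta_0)-\kappa n$ with probability
tending to one. On the other hand, comparing $l_{pen}$ at $\wh\theta$ and
$\theta^*$ gives $l_n(\wh\theta)\ge l_n(\theta_0)-o_p(n)$ by Assumption
\ref{a:pen}. Hence $P(\wh\theta\in F)\to0$. \qed

\section{Proof of Proposition \ref{prop:est}}

\subsection{The coefficients of one group}

In this subsection we drop the group index $j$, and $m_l,v_l$ are arbitrary
real numbers.

\begin{lemma}\label{lem:coef}
For $r\in\{1,2\}$ and $\inf\CT\le\tau\le1/2$:
\begin{enumerate}
\item[(a)] the map $(m_l,v_l)_{l\le r}\mapsto(a_1,\ldots,a_{2r})$ is onto
$\mathbb R^{2r}$;
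\item[(b)] $\rho\le K\max_{1\le k\le2r}|a_k|^{1/k}$;
\item[(c)] $|a_k|\le(2\rho)^k\sqrt{k!}$ for all $k\ge1$;
\item[(d)] if $\rho<1/2$, the mixture $\sum_l\omega_lN(m_l,1+v_l)$ has density
$\phi\sum_{k\ge0}a_kH^k/k!$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the logarithm of (\ref{eq:gen}) as $\sum_{k\ge1}\kappa_kt^k/k!$. As with
moments and cumulants, passing from $(a_k)_{k\le2r}$ to $(\kappa_k)_{k\le2r}$
is a bijection of $\mathbb R^{2r}$ that fixes the origin. We show that
$(\kappa_k)_{k\le2r}$ takes every value and vanishes only when $\rho=0$. For
$r=1$ this is clear, since $(\kappa_1,\kappa_2)=(m_1,v_1)$.

For $r=2$, put $x=m_1-m_2$, $b=v_1-v_2$ and $q=\tau(1-\tau)$. The logarithm is
\[
 m_2t+v_2t^2/2+\Lambda(xt+bt^2/2),
\]
where $\Lambda$ generates the Bernoulli cumulants $\tau$, $q$, $q(1-2\tau)$,
$q(1-6q),\ldots$. Hence $\kappa_1=m_2+\tau x$ and
$\kappa_2=v_2+\tau b+qx^2$. With $y=3b+(1-2\tau)x^2$,
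\begin{align*}
 \kappa_3&=q\{3xb+(1-2\tau)x^3\}=qxy,\\
 \kappa_4&=q\{3b^2+6(1-2\tau)x^2b+(1-6q)x^4\}
 =\tfrac q3\{y^2+4(1-2\tau)x^2y-2(1-q)x^4\}.
\end{align*}
On a hyperbola $xy=\text{const}\ne0$, the value of $\kappa_4$ runs from
$+\infty$ to $-\infty$ as $x$ runs from $0$ to $\infty$. On the axis $x=0$ it
is a positive multiple of $y^2$, and on the axis $y=0$ it is a negative
multiple of $x^4$. So $(\kappa_3,\kappa_4)$ takes every value, and it vanishes
only when $x=b=0$. Given $x$ and $b$, the pair $(\kappa_1,\kappa_2)$ is a
translate of $(m_2,v_2)$. This proves the claim, and with it (a).

Replacing each $(m_l,v_l)$ by $(\alpha m_l,\alpha^2v_l)$, $\alpha>0$,
multiplies both sides of (b) by $\alpha$. On the compact set where $\rho=1$
and $\inf\CT\le\tau\le1/2$, the maximum in (b) is continuous and, by the
claim, positive. This proves (b).

For a single exponential, differentiation in $t$ gives
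$a_{k+1}=ma_k+kva_{k-1}$. Then (c) follows by induction, and it is preserved
by averaging. By (c), the series in (d) converges absolutely in $L^2(\phi)$.
Since $\int e^{itx}H^k(x)\phi(x)\,dx=(it)^ke^{-t^2/2}$, the stated density has
Fourier transform $e^{-t^2/2}\sum_l\omega_l\exp(im_lt-v_lt^2/2)$, which is
that of the mixture.
\end{proof}

\subsection{Quadratic expansion of the likelihood}

\begin{lemma}\label{lem:quad}
Let $\theta\in\CN(c,\tau)$ be a random sequence with $d(\theta)=o_p(1)$. Put
$t=\sqrt n\,u(\theta)$ and $Q_n(t)=t\trans S_n-\frac12t\trans\CI t$. Then
\[
 l_n(\theta)-l_n(\theta_0)\le Q_n(t)+o_p(1+|t|^2),
\]
with equality if $t=O_p(1)$. The same holds for
$l_{pen}(\theta)-l_{pen}(\theta^*)$.
\end{lemma}

\begin{proof}
We use the following consequence of Markov's inequality and dominated
convergence.
\begin{quote}
$(\ast)$\quad If integrable functions $F_\epsilon$ decrease to $0$ as
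$\epsilon\downarrow0$, then $\Pn F_{\epsilon_n}=o_p(1)$ for every random
$\epsilon_n=o_p(1)$.
\end{quote}

\noindent{\bf Step 1: the later coefficients are small.} By Lemma
\ref{lem:coef}(c), $u=o_p(1)$. We may therefore assume that $|u|\le1$,
$\rho_j\le1/4$ and $\delta_j\ge\pi_{j,0}/2$. Parts (b) and (c) then give
\begin{equation}\label{eq:tail}
 \rho_j\le K|u|^{1/(2r_j)},\qquad
 |u_{jk}|\le(2\rho_j)^k\le2^{-k}(4\rho_j)^{2r_j+1}\le K2^{-k}|u|^{5/4}
 \quad(k>2r_j).
\end{equation}
In particular, $|u_{jk}|\le K2^{-k}|u|$ for all $j$ and $k$.

\medskip\noindent{\bf Step 2: an exact series.} Let $g_0$ be the true latent
density. Applying Lemma \ref{lem:coef}(d) to each group gives
\[
 g(\gamma)=g_0(\gamma)\Big\{1+\sum_{j,k}u_{jk}\E(h_{jk}\mid\gamma)\Big\}.
\]
Let $\theta^\circ$ be $\theta$ with $\theta_y$ reset to $\theta_{y,0}$.
Integrate this identity against $\zeta$ and $\dot\zeta$ at $\theta_{y,0}$, and
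divide by $f_0$. By Bayes' formula,
\begin{equation}\label{eq:series}
 \frac{f_{\theta^\circ}}{f_0}=1+W,\quad W=\sum_{j,k}u_{jk}s_{jk};\qquad
 \frac{\dot f_{\theta^\circ}}{f_0}=s_y+V,\quad
 V=\sum_{j,k}u_{jk}\E(Uh_{jk}\mid Z).
\end{equation}
Here $\E h_{jk}=0$ and $\E h_{jk}^2\le K$, by (\ref{eq:uh}). Also
$\E(U\mid\gamma,L)=0$ and $\E|U|^2<\infty$, so $\E(Uh_{jk})=0$ and
$\E|Uh_{jk}|\le K$. Thus $\sum2^{-k}\E\{(1+|U|)|h_{jk}|\mid Z\}$ is finite
almost surely, which justifies termwise integration for all $\theta$ at once.

Put $R=W-u_\gamma\trans s_\gamma$ and $M=\sum2^{-k}|s_{jk}|$. Then
$\E M^2<\infty$, and Step 1 gives $|W|\le K|u|M$ and $|R|\le K|u|^{5/4}M$. By
the law of large numbers and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:second}
 \Pn W^2=u_\gamma\trans\CI_{\gamma\gamma}u_\gamma+o_p(|u|^2),\qquad
 \Pn(Ws_y)=\CI_{y\gamma}u_\gamma+o_p(|u|).
\end{equation}
Step 1 also gives
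\begin{equation}\label{eq:first}
\begin{aligned}
 |\Pn R|&\le K|u|^{5/4}\sum_{j,k}2^{-k}|\Pn s_{jk}|=o_p(n^{-1/2}|u|),\\
 |\Pn V|&\le K|u|\sum_{j,k}2^{-k}|\Pn\E(Uh_{jk}\mid Z)|=o_p(|u|).
\end{aligned}
\end{equation}
Indeed, neither sum depends on $\theta$. The first has expectation at most
$Kn^{-1/2}$. The expectation of the second tends to zero, by the $L^1$ law of
large numbers and dominated convergence.

\medskip\noindent{\bf Step 3: changing the latent density.} The quantity
$\log(1+w)-w+w^2/2$ is at most $w^2\min(|w|,1)$ for all $w>-1$, and so is its
absolute value for $|w|\le1/2$. By $(\ast)$,
\[
 \Pn\{W^2\min(|W|,1)\}\le K|u|^2\,\Pn\{M^2\min(|u|M,1)\}=o_p(|u|^2).
\]
Together with (\ref{eq:second}) and (\ref{eq:first}), this gives
\begin{equation}\label{eq:gpart}
 \Pn(\ell_{\theta^\circ}-\ell_{\theta_0})=\Pn\log(1+W)
 \le u_\gamma\trans\Pn s_\gamma
 -\tfrac12u_\gamma\trans\CI_{\gamma\gamma}u_\gamma+o_p(n^{-1/2}|u|+|u|^2).
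\end{equation}
Since $\E M^2<\infty$, we have $\max_iM(Z_i)=o_p(\sqrt n)$. If $t=O_p(1)$,
then $\max_i|W(Z_i)|=o_p(1)$, and (\ref{eq:gpart}) holds with equality.

\medskip\noindent{\bf Step 4: changing the regression parameters.} By
(\ref{eq:series}), $(1+W)\dot\ell_{\theta^\circ}=s_y+V$, that is,
\[
 \dot\ell_{\theta^\circ}=s_y-Ws_y+V-W(\dot\ell_{\theta^\circ}-s_y).
\]
As $\dot\ell_{\theta_0}=s_y$, Assumption \ref{a:smooth} and $(\ast)$ give
$\Pn|\dot\ell_{\theta^\circ}-s_y|^2=o_p(1)$. The last term therefore has
average $o_p(|u|)$ by Cauchy--Schwarz. From (\ref{eq:second}) and
(\ref{eq:first}),
\[
 \Pn\dot\ell_{\theta^\circ}=\Pn s_y-\CI_{y\gamma}u_\gamma+o_p(|u|).
\]
Next, $\ddot\ell_{\theta_0}=\E(\ddot\zeta/\zeta\mid Z)-s_ys_y\trans$ has mean
$-\CI_{yy}$. By $(\ast)$, $\Pn\ddot\ell_{\bar\theta}=-\CI_{yy}+o_p(1)$ for any
$\bar\theta$ between $\theta^\circ$ and $\theta$. Taylor's formula in
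$\theta_y$ now yields
\begin{equation}\label{eq:ypart}
 \Pn(\ell_\theta-\ell_{\theta^\circ})=u_y\trans\Pn s_y
 -u_y\trans\CI_{y\gamma}u_\gamma-\tfrac12u_y\trans\CI_{yy}u_y+o_p(|u|^2).
\end{equation}
Adding (\ref{eq:gpart}) and (\ref{eq:ypart}) and multiplying by $n$ proves the
assertion about $l_n$.

Finally, $|v_{jl}|\le\rho_j^2\le K|u|^{1/2}$ by (\ref{eq:tail}). By Assumption
\ref{a:pen}, the penalties at $\theta$ and $\theta^*$ differ by
$o_p(n^{1/4}|u|^{1/2})=o_p(|t|^{1/2})$, which is $o_p(1+|t|^2)$.
\end{proof}

\subsection{Maximization}

The maximizer of $Q_n$ is $\wt t=\CI^{-1}S_n=O_p(1)$. We first check that it
is attained in the model. The equation $\sqrt n\,u(\wt\theta)=\wt t$
prescribes $\theta_y$, the $\delta_j$, and the $a_{jk}$ with $k\le2r_j$. By
Lemma \ref{lem:coef}(a) it has a solution, and by part (b),
$d(\wt\theta)=o_p(1)$. Hence $\wt\theta\in\CN(c,\tau)$ with probability
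tending to one.

Put $\wh t=\sqrt n\,u(\wh\theta)$. By Proposition \ref{prop:cons}, Lemma
\ref{lem:quad} applies to $\wh\theta$ as well as to $\wt\theta$. Comparing
$l_{pen}$ at these two points gives
\[
 Q_n(\wt t)+o_p(1)\le l_{pen}(\wh\theta)-l_{pen}(\theta^*)
 \le Q_n(\wh t)+o_p(1+|\wh t|^2).
\]
It follows that
\[
 \tfrac12(\wh t-\wt t)\trans\CI(\wh t-\wt t)=Q_n(\wt t)-Q_n(\wh t)
 \le o_p(1+|\wh t-\wt t|^2).
\]
Since $\CI$ is positive definite, $\wh t=\wt t+o_p(1)$. The equality case of
Lemma \ref{lem:quad} now gives
\[
 2\{l_n(\wh\theta)-l_n(\theta_0)\}=2Q_n(\wt t)+o_p(1)
 =S_n\trans\CI^{-1}S_n+o_p(1).
\]
For the rates, $u(\wh\theta)=O_p(n^{-1/2})$ and (\ref{eq:tail}) give
$\rho_c=O_p(n^{-1/8})$. In an unsplit group, $m_{j1}=a_{j1}$ and
$v_{j1}=a_{j2}-a_{j1}^2$ are both $O_p(n^{-1/2})$. \qed

\section{Proof of Proposition \ref{prop:main}}

Apply Proposition \ref{prop:est} to the models $c$ and $0$, and subtract:
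\[
 T_C(c,\tau)=S_n\trans\CI^{-1}S_n-S_{\eta,n}\trans\CI_\eta^{-1}S_{\eta,n}+o_p(1).
\]
The form $S_n\trans\CI^{-1}S_n$ is unchanged by the invertible linear change
from $s$ to $(s_\eta,s^{(c)}_{\lambda|\eta})$. These two blocks are
uncorrelated, which gives (\ref{eq:main}). The leading term of (\ref{eq:main})
does not depend on $\tau$, and the error is uniform in $\tau$. The limit of
$\wt T_C$ follows from the joint central limit theorem for the vectors
$S^{(c)}_{\lambda|\eta,n}$ and the continuous mapping theorem. Each $G^{(c)}$
is bivariate with nonsingular covariance $\CI^{(c)}_{\lambda|\eta}$, so its
quadratic form is $\chi^2(2)$. \qed

\section{Two Examples Concerning the Conditions}\label{sec:examples}

These examples are not used in the proofs.

\medskip\noindent{\bf Split proportions tending to zero.} Take one patient per
center, no covariates, and $Y=\gamma+\varepsilon$ with $\varepsilon\sim N(0,1)$.
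Let the true law of $\gamma$ be $N(0,1)$, and use (\ref{eq:pen}) with $a_n=1$
and a consistent pilot. The assumptions hold for each finite $\CT$. Since
$p_n\le0$ and $p_n(1)=o_p(1)$, comparison with the latent mixture
$\tau N(\sqrt2\mu,1)+(1-\tau)N(0,1)$ shows that, for $\CT=(0,1/2]$,
\[
 \wt T_1\ge2\sup_{0<\tau\le1/2,\ \mu\in\mathbb R}\ \sum_{i=1}^n
 \log\Big\{1-\tau+\tau\frac{\phi(\xi_i-\mu)}{\phi(\xi_i)}\Big\}-O_p(1),
\]
where the $\xi_i=Y_i/\sqrt2$ are independent $N(0,1)$. Hartigan (1985) showed
that the supremum of this sum over $0\le\tau\le1$ and $\mu\in\mathbb R$ tends
to infinity in probability. The sum is concave in $\tau$ and vanishes at
$\tau=0$, so restricting to $\tau\le1/2$ at most halves the supremum. Hence
$\wt T_1\to\infty$ in probability.

\medskip\noindent{\bf Heavy-tailed covariates.} Start from a logistic model
with $\beta_0=(1,0)\trans$, a fixed center size and a compact parameter set,
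satisfying Assumptions \ref{a:wald}--\ref{a:info}. With probability $1/2$,
replace all covariate vectors of center $i$ by $(R_i,e^{R_i/4})\trans$, where
$P(R_i>r)=1/r$ for $r\ge1$. At such a center a response differs from $1$ with
probability $O(e^{-R_i})$. The information therefore stays finite, and
Assumptions \ref{a:wald}--\ref{a:info} still hold.

With probability tending to one, some such center has $R_i>\sqrt n$ and all
responses equal to $1$. If $\beta_2\le-1/n$, its log likelihood is at most
$KR_i-e^{R_i/4}/n$, which is below $-n^2$ for large $n$. All other terms of
$l_n$ are nonpositive, whereas $l_n(\wh\theta)\ge-O_p(n)$. So
$\wh\beta_2>-1/n$ with probability tending to one. This contradicts the
nondegenerate normal limit of $\sqrt n\,\wh\beta_2$ that Pan et al.\ deduce
from their expansion. Their listed conditions alone thus do not imply that
expansion.

\end{document}
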